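# Battle of Bandits under Uneven Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Battling-Bandits* problem of Saha and Gopalan, a learner offers a multiset of $k$ out of $n$ arms and observes the winner. Their *pairwise-subset choice model* decides the battle by a duel between two uniformly sampled entries, and the order of the optimal regret does not depend on $k$. We determine how far this conclusion extends when the sampling is uneven. Each arm gets an unknown attention weight, with all ratios at most $e^\rho$ for some $\rho\in[0,1]$, and a pair is sampled in proportion to the product of its weights. For $T\ge n$, the minimax regret against the Condorcet winner is $\Theta(\sqrt{nT})$ for $k=2$ and $\Theta(\sqrt{nT}+\rho T)$ for $k=3$. For every $k\ge4$ it is

$$\sqrt{nT}+\min\{\rho T,\ n^{1/4}T^{3/4}+T^{5/6}\}$$

up to a factor $O(\sqrt{\ln T})$. Robustness is costly even when attention turns out to be uniform. For $k\ge4$ and $0<\Delta\le\rho/16$, every algorithm that is consistent on the weighted class has regret $\Omega((n/\Delta^3+1/\Delta^5)\ln T)$ on an instance of the original model with gap $\Delta$, where $O((n/\Delta)\ln T)$ is otherwise attainable. A new algorithm, *Battling-Anchor*, matches this bound up to a factor $O(\ln n)$.

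## 1 INTRODUCTION

In *Dueling-Bandits*, a learner repeatedly compares two arms and tries to play the best arm as often as possible. Saha and Gopalan [16] extended this to *Battling-Bandits*, where $k$ arms are offered, repetitions are allowed, and only the winner is seen. They gave reductions in both directions between battles and duels. In their model, a larger slate therefore changes the optimal regret by at most a constant factor.

Their feedback has a simple interpretation [16, Lemma 1]: the user looks at two entries of the slate, chosen uniformly, and selects the one she prefers. Some items, however, catch the eye more than others. This does not matter in a duel, where both items are examined. In a battle, an item can win often because it is preferred or because it is noticed. We ask whether the guarantees of [16] can be strengthened to tolerate such differences. We show that they cannot, and we find the rates that replace them.

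### Related Work

Gajane [9] studied the pairwise-subset model with adversarial preferences. Akash, Gajane and Singh [4] obtain regret $O(\sqrt{nT})$ and $O(\sum_x\ln T/\Delta_x)$ simultaneously, for every $k$. These works assume uniform sampling, and their lower bounds are inherited from duels. Choice bandits [2] allow more general feedback, but define the best arm through the observed winning probabilities, so attention and preference need not be separated.

Separating the two is a central question in the economics of limited consideration [1, 7, 12], where the emphasis is on identification. The closest bandit result is due to Tennenholtz et al. [17]. In a logit model with popularity bias, they prove linear regret when quality is not identifiable, and $\tilde O(\sqrt T)$ regret when user features vary enough. Our bound for $k=3$ also comes from non-identifiability. Our main case, $k\ge4$, has no features and is identifiable, but its Fisher information is singular.

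Fourth-root and sixth-root estimation rates are known in singular statistical models [10, 14], and they guided our constructions. To our knowledge, no regret bounds were known for the model studied here.

### Proposed Work

The learner's only way to separate attention from preference is to vary the composition of the slate, for example the number of copies of an arm. For arms that differ by about $\Delta$, the information arrives at three orders.

- At order $\Delta$, a gain in preference can be cancelled by a loss of attention.
- At order $\Delta^2$, the size of such a cancellation becomes visible, but its sign does not.
- At order $\Delta^3$, the sign becomes visible, provided that $k\ge4$.

Tests at the last two orders take about $\Delta^{-4}$ and $\Delta^{-6}$ battles. We show that the first cost must be paid for every arm, while the second can be shared among all arms.

**Contributions.** For weight ratios at most $e^\rho$ with $\rho\le1$, we prove the following.

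1. We determine the minimax regret for all $n$, $k$, $\rho$ and $T\ge n$. The bounds match up to constants for $k\le3$ and up to $O(\sqrt{\ln T})$ for $k\ge4$ (Theorem 2).
2. For $k\ge4$, *Battling-Anchor* has regret $O((n/\Delta^3+1/\Delta^5)\ln n\ln T)$, where $\Delta$ is the smallest gap. It needs a Condorcet winner but no transitivity (Corollary 6).
3. For $k\ge3$, the *Battling-Duel* algorithm of [16] has worst-case regret $\Omega(\rho T)$, whichever dueling algorithm it uses (Corollary 10).
4. For $k\ge4$ and $\Delta\le\rho/16$, the bound in item 2 is optimal among consistent algorithms up to $O(\ln n)$, already on an instance with equal weights (Theorem 11).

**Organization:** Section 2 gives the model and the main theorem. Section 3 presents the algorithms, whose analyses are in the Appendix. Section 4 proves the lower bounds, Section 5 works through an example, and Section 6 concludes.

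## 2 PROBLEM SETUP

There are $n\ge2$ arms and a known horizon $T\ge n$. In round $t$ the learner plays a slate $S_t\in[n]^k$, where $k\ge2$, and observes a winning index in $[k]$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants hidden in $O(\cdot)$ are also absolute. In particular, none depends on $k$.

### 2.1 Subset Choice Models

Let $\mathbf Q\in[0,1]^{n\times n}$ satisfy $Q_{xy}+Q_{yx}=1$. We call $A_{xy}=2Q_{xy}-1$ the *advantage* of $x$ over $y$.

**Weighted pairwise-subset choice model.** Each arm $x$ has a weight $w_x>0$. Given $S=(x_1,\dots,x_k)$, two distinct indices are drawn with probability proportional to the product of their arms' weights. They then duel according to $\mathbf Q$. Thus

$$P(i\mid S)=\frac{\sum_{j\ne i}w_{x_i}w_{x_j}(1+A_{x_ix_j})}{\sum_{l}\sum_{j\ne l}w_{x_l}w_{x_j}}.\tag{1}$$

Both $\mathbf Q$ and the weights are unknown.

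**Remark 1.** Equal weights give the model of [16], and for $k=2$ the weights cancel. The same pair distribution arises if each entry is noticed independently, with odds equal to its weight, and we condition on exactly two being noticed.

**Two-class slates.** Suppose that $j$ indices have weight $w$ and the other $k-j$ have weight 1. Suppose also that the first class has advantage $a$ over the second, and that advantages within each class are zero. Put

$$\pi_j=(\pi_j^+,\mu_j,\pi_j^-)=\frac{\big(j(j-1),\ 2j(k-j),\ (k-j)(k-j-1)\big)}{k(k-1)},\qquad Z_j(w)=\langle\pi_j,(w^2,w,1)\rangle .$$

The entries of $\pi_j$ sum to one, and $\mu_{\lfloor k/2\rfloor}=\mu_{\lceil k/2\rceil}\ge1/2$. The winner is uniform within its class, and it lies in the first class with probability

$$p_j(w,a)=\frac{\pi_j^+w^2+\mu_jw(1+a)/2}{Z_j(w)}.$$

For $1\le j\le k-1$, solving $p=p_j(v,b)$ for $b$ gives $b=f_j(p,v)$, where

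$$f_j(p,v)=2p-1-\frac{j-1}{k-j}(1-p)v+\frac{k-j-1}{j}\cdot\frac pv .\tag{2}$$

So $F_j(v):=f_j(p_j(w,a),v)$ is the advantage inferred by a learner who believes that the weight is $v$. Both our upper and our lower bounds use the following identities.

**Lemma 1.** *Let $1\le j\le k-1$, $v,w>0$ and $a,b\in[-1,1]$. Put*

$$\nu=\Big(vw(1-a),\ \frac{v+w}2,\ 1+a\Big)-\frac{v+w}k\,(1,1,1).$$

*Then*

$$F_j(v)=a-\Big(1-\frac wv\Big)\frac{\langle\pi_j,\nu\rangle}{Z_j(w)},\tag{3}$$

$$p_j(w,a)-p_j(v,b)=\frac{\mu_jv}{2Z_j(v)}\big(F_j(v)-b\big).\tag{4}$$

*Proof.* The map $p\mapsto f_j(p,v)$ is affine with slope $2Z_j(v)/(\mu_jv)$, which gives (4). Now let $p=p_j(w,a)$. Since $F_j(w)=a$, equation (2) gives

$$F_j(v)-a=-\Big(1-\frac wv\Big)\Big[\frac{j-1}{k-j}(1-p)v+\frac{k-j-1}{j}\cdot\frac pw\Big].$$

After multiplication by $k(k-1)Z_j(w)$, the bracket equals

$$vw(1-a)\,j(j-1)+(v+w)(j-1)(k-j-1)+(1+a)(k-j)(k-j-1).$$

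Substituting $(j-1)(k-j-1)=j(k-j)-(k-1)$ gives (3). ∎

### 2.2 Measuring performance – Regret

For $\rho\in[0,1]$, let $\mathcal I_\rho$ be the class of instances in which $w_x/w_y\le e^\rho$ for all $x,y$, and in which some arm $x^*$ is a *Condorcet winner*: $A_{x^*x}>0$ for all $x\ne x^*$. Write $\Delta_x=A_{x^*x}/2$ and $\Delta=\min_{x\ne x^*}\Delta_x$. We keep the regret of [16]:

$$R_T=\sum_{t=1}^T\frac1k\sum_{x\in S_t}\Delta_x=\sum_x\Delta_xM_x .$$

Here $M_x$ is the total number of copies of $x$ played, divided by $k$, so $\sum_xM_x=T$. Let $R_T^*$ be the infimum, over algorithms, of $\sup_{\mathcal I_\rho}\mathbf E[R_T]$.

**Theorem 2 (Minimax regret).** *For $T\ge n\ge2$ and $\rho\in[0,1]$, let*

$$\Phi=\sqrt{nT}+\begin{cases}0,&k=2,\\ \rho T,&k=3,\\ \min\{\rho T,\ n^{1/4}T^{3/4}+T^{5/6}\},&k\ge4.\end{cases}$$

*Then $c\Phi\le R_T^*\le C\Phi$ for $k\le3$, and $c\Phi\le R^*_T\le C\Phi\sqrt{\ln T}$ for $k\ge4$.*

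The upper bounds follow from Theorem 3 and Corollary 6. The lower bound is Theorem 9.

**Remark 2.** For $k\ge3$, the dueling rate $O(\sqrt{nT})$ survives exactly when $\rho=O(\sqrt{n/T})$. For fixed $n$ and $\rho>0$, the exponent of $T$ is not monotone in $k$: it is $1/2$, then $1$, then $5/6$.

## 3 PROPOSED ALGORITHMS

We use two algorithms. The first ignores the weights, and the second learns them.

### 3.1 Battling-Duel

*Battling-Duel* [16] receives a pair $(x_t,y_t)$ from a dueling algorithm. It plays $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$ copies of $x_t$, chosen by a fair coin, fills the slate with $y_t$, and reports which block won. For the dueling algorithm we use *Sparring* [3], with two copies of the bandit algorithm INF [5].

**Theorem 3 (Battling-Duel Regret).** *On $\mathcal I_\rho$, this algorithm has $\mathbf E[R_T]\le C(\sqrt{nT}+\rho T)$. For $k=2$ the term $\rho T$ can be dropped.*

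### 3.2 Battling-Anchor

In this subsection $k\ge4$. Let

$$j_1=\lfloor k/4\rfloor,\qquad j_2=\lfloor k/2\rfloor,\qquad j_3=k-j_1,\qquad J=\{j_1,j_2,j_3\}.$$

Consecutive terms of $0,j_1,j_2,j_3,k$ differ by at least $k/7$.

For arms $x,y$, possibly equal, consider the slate of $j$ copies of $x$ followed by $k-j$ copies of $y$. It is two-class, with $w=w_x/w_y$ and $a=A_{xy}$. Write $F_j^{xy}$ for its function $F_j$, and let $s_{xy}=\ln(w_x/w_y)\in[-1,1]$.

At the true weight, all three slates give the same inferred advantage. We therefore test a guess $u$ for $s_{xy}$ with the discrepancies

$$G_{xy}(u)=F^{xy}_{j_3}(e^u)-F^{xy}_{j_1}(e^u),\qquad H_{xy}(u)=\max_{j,j'\in J}\big|F^{xy}_j(e^u)-F^{xy}_{j'}(e^u)\big| .$$

Both vanish at $u=s_{xy}$.

**Lemma 4 (Three orders of information).** *There are absolute constants $c_1,C_1>0$ with the following property. For $k\ge4$ and every instance in $\mathcal I_1$, there are real numbers $\gamma_{xy}=-\gamma_{yx}$ such that, for all $x,y$, all $u\in[-1,1]$ and $d=u-s_{xy}$:*

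1. $|F^{xy}_{j_2}(e^u)-A_{xy}|\le C_1|d|$;
2. $|G_{xy}(u)|\ge c_1|d|\cdot|\tanh(d/2)-\gamma_{xy}|$;
3. $H_{xy}(u)\ge c_1|d|^3$.

Thus $G_{xy}$ has at most one false root, whose position is given by $\gamma_{xy}$. The function $H_{xy}$ has no false root, but using it requires greater precision.

The algorithm runs in phases $\varepsilon=1,\frac12,\frac14,\dots$. It keeps a set $U$ of active arms and estimates $\hat s_x$ that are meant to satisfy

$$|\hat s_x-\hat s_y-s_{xy}|\le\varepsilon\qquad\text{for all }x,y\in U.\tag{5}$$

Put $\delta=\varepsilon/100$ and $\zeta=(C_1+1)\varepsilon$. There is one test for each part of Lemma 4. Below, $\hat G$ and $\hat H$ are computed from empirical winning frequencies in place of the probabilities $p_j$.

**Score$(y,V)$** plays $\lceil C\varepsilon^{-2}\ln T\rceil$ battles. Each has $j_2$ copies of $y$ and $k-j_2$ copies of a fresh uniform $x\in V$. It returns the average of $f_{j_2}(Y,e^u)$, where $Y$ indicates a win for the first block and $u$ is $\hat s_y-\hat s_x$ clipped to $[-1,1]$. The test is *accurate* if the result is within $\zeta$ of $|V|^{-1}\sum_{x\in V}A_{yx}$.

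**Candidates$(x,y)$** plays the slates with $j\in\{j_1,j_3\}$, each $\lceil C\varepsilon^{-4}\ln T\rceil$ times. It returns $D=\{u\in[-1,1]:|\hat G_{xy}(u)|\le c_1\delta^2/2\}$. The test is *accurate* if $s_{xy}\in D$ and

$$|d|\cdot|\tanh(d/2)-\gamma_{xy}|\le\delta^2\qquad\text{whenever }s_{xy}+d\in D.\tag{6}$$

**Locate$(x,y)$** plays the slates with $j\in J$, each $\lceil C\varepsilon^{-6}\ln T\rceil$ times. It returns a minimizer of $\hat H_{xy}$ on $[-1,1]$. The test is *accurate* if the result is within $\delta$ of $s_{xy}$.

Algorithm 1 deletes arms until the average gap in a set $V\subseteq U$ is $O(\varepsilon)$. This makes the two longer tests affordable on random members of $V$.

**Algorithm 1** Prune

```
1: while V is nonempty do
2:    m_y ← Score(y, V) for each y in U;  let y maximize m_y
3:    if m_y ≤ 4ζ then return
4:    delete from U and V each x in V with Score(y, {x}) > ζ
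```

Algorithm 2 estimates all weights relative to a random root. It calls Locate only on a few random *anchors*, and uses these to discard the false roots of the other arms. Define

$$L=\ln n\cdot\ln T,\qquad W(\varepsilon)=(n\varepsilon^{-3}+\varepsilon^{-5})L .$$

**Algorithm 2** Battling-Anchor

```
 1: U ← [n];  ŝ ← 0
 2: for ε = 1, 1/2, 1/4, ... do
 3:    V ← U;  Prune
 4:    if |U| = 1 or εT ≤ W(ε) then
 5:       draw x uniformly from U and play (x,...,x) until the end
 6:    draw a root r uniformly from V
 7:    D_x ← Candidates(x, r) for each x in V
 8:    while V is nonempty do
 9:       draw an anchor y uniformly from V;  u_y ← Locate(y, r)
10:       for each x in V do
11:          D ← Candidates(x, y)
12:          E ← { u in D_x : dist(u − u_y, D) ≤ δ }
13:          if diam(E) ≤ ε/4 then s'_x ← any point of E; remove x from V
14:       Prune
15:    ŝ ← s'
```

Play stops at time $T$. A step can be undefined only after an inaccurate test, and in that case the algorithm plays arbitrarily.

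**Theorem 5 (Battling-Anchor Regret).** *Let $k\ge4$, and let $\varepsilon_T$ be the largest $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with $\varepsilon T\le W(\varepsilon)$. On every instance in $\mathcal I_1$, Battling-Anchor has $\mathbf E[R_T]\le C\,W(\max\{\varepsilon_T,\Delta\})$.*

**Corollary 6 (Gap-dependent and gap-independent bounds).** *Under the same assumptions,*

$$\mathbf E[R_T]\le C\min\Big\{\Big(\frac n{\Delta^3}+\frac1{\Delta^5}\Big)L,\ \ (nL)^{1/4}T^{3/4}+L^{1/6}T^{5/6}\Big\}.$$

## 4 REGRET LOWER BOUND

A reduction from duels, as in [16], cannot give these rates. We instead construct instances whose feedback agrees to first or second order, and then apply the classical change-of-measure arguments [6, 11]. Instances used only as reference distributions need not have a Condorcet winner.

We use $\mathrm{KL}(P\|P')\le\sum_i(P(i)-P'(i))^2/P'(i)$ throughout. All instances below have $|A_{xy}|\le3/5$ and weight ratios at most $e$. By (1), every index then wins with probability at least $c/k$.

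**Lemma 7 (Hiding an improved arm).** *Let $0<a\le1/8$, and let $I$ have unit weights and $|A_{xy}|\le a$ for all $x,y$. For an arm $z$, define $I^z$ by adding $a$ to the advantage of $z$ over every other arm and setting $w_z=1-h$. Let $P,P'$ be the winner distributions under $I,I^z$ for a slate with $\lambda k$ copies of $z$.*

1. *If $h=0$, then $\mathrm{KL}(P\|P')\le Ca^2\lambda$.*
2. *If $k\ge3$ and $h=ka/(k-2)$, then $\mathrm{KL}(P\|P')\le Ca^4\lambda$, and the weight ratios of $I^z$ are at most $e^{4a}$.*

*Proof.* In both cases $h\le3a\le3/8$, so $-\ln(1-h)\le4a$. Let $\xi_i=\mathbf 1(x_i=z)$. Under $I^z$, the $j$th term in the numerator of (1) is

$$(1-h\xi_i)(1-h\xi_j)\big(1+A_{x_ix_j}+a(\xi_i-\xi_j)\big)=1+A_{x_ix_j}+(a-h)\xi_i-(a+h)\xi_j+O\big(a^2(\xi_i+\xi_j)\big).$$

The average of $\xi_j$ over $j\ne i$ is $(k\lambda-\xi_i)/(k-1)\le2\lambda$. The denominator of (1), divided by $k(k-1)$, equals $1-2h\lambda+O(a^2\lambda)$ and is at least $(5/8)^2$. Dividing and collecting terms gives

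$$kP'(i)-kP(i)=\frac{ka-(k-2)h}{k-1}\,(\xi_i-\lambda)+O\big(a^2(\xi_i+\lambda)\big).$$

The leading coefficient is at most $2a$ in case 1 and is zero in case 2. Both bounds now follow from $\frac1k\sum_i(\xi_i+\lambda)^2\le4\lambda$. ∎

For the next construction, let $I(w,a)$ be the instance in which arm 1 has weight $w$ and advantage $a$ over every other arm. The other arms have weight 1 and tie with each other. Every slate is then two-class, with $j$ the number of copies of arm 1.

**Lemma 8 (Reversing a preference).**

1. *Let $k\ge3$ and $0<h\le1/2$. There is $a\in[h/5,6h/5]$ such that, on every slate, the divergence from $I(e^{-h},a)$ to $I(e^h,-a)$ is at most $Ch^6\mu_j$. It is zero when $j\in\{0,\lfloor k/2\rfloor,\lceil k/2\rceil,k\}$.*
2. *Let $k\ge4$ and $0<a\le1/8$. Put $v=\frac{1+a}{1-a}\le e^{3a}$ and $b=-a(1-\frac4k)-a^3<0$. On every slate, the divergence from $I(1,a)$ to $I(v,b)$ is at most $Ca^6\mu_j$.*

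*Proof.* The cases $j=0$ and $j=k$ are trivial. Otherwise, let $p,p'$ be the two probabilities that the first class wins. The divergence is at most $(p-p')^2/(p'(1-p'))$, and $p'(1-p')\ge c\mu_j$. By (4), the divergence from $I(w,a)$ to $I(v,b)$ is therefore at most

$$C\mu_j\big(F_j(v)-b\big)^2.\tag{7}$$

*Part 1.* Put $w=e^{-h}$, $v=1/w$, $\sigma=v+w$ and $\tau=v-w$. By (3),

$$Z_j(w)\big(F_j(v)+a\big)=\big\langle\pi_j,\ 2a(w^2,w,1)-(1-w^2)\nu\big\rangle .$$

The first and third coordinates of the vector on the right are equal. Computing all three gives

$$Z_j(w)\big(F_j(v)+a\big)=w\big[(1-\mu_j)\,\sigma\,(a-a_1)+2\mu_j(a-a_2)\big],\tag{8}$$

where

$$a_1=\tau\Big(\frac1\sigma-\frac1k\Big),\qquad a_2=\tau\sigma\Big(\frac14-\frac1{2k}\Big).$$

Since $\tau=2\sinh h$ and $\sigma=2\cosh h$,

$$a_2-a_1=\tau(\sigma-2)\Big(\frac{\sigma+2}{4\sigma}-\frac1{2k}\Big)\in[0,Ch^3].$$

For $h\le1/2$ we also have $a_1\ge2h(0.44-\frac13)\ge h/5$ and $a_2\le\frac12\sinh 2h\le6h/5$.

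Choose $a\in[a_1,a_2]$ so that (8) vanishes at $j=\lfloor k/2\rfloor$. It then vanishes at $j=\lceil k/2\rceil$ as well, and it is $O(h^3)$ for every $j$. Now apply (7) with $b=-a$.

*Part 2.* Here $w=1$, $Z_j(w)=1$ and $1-1/v=2a/(1+a)$. Moreover,

$$\langle\pi_j,\nu\rangle=1+a+\frac{\mu_ja^2}{1-a}-\frac2{k(1-a)}.$$

Hence (3) gives

$$F_j(v)=-a+\frac{4a/k-2\mu_ja^3}{1-a^2}=b+O(a^3),$$

and (7) completes the proof. ∎

**Theorem 9 (Minimax lower bound).** *For $k\ge2$, $T\ge n\ge2$ and $\rho\in[0,1]$, we have $R^*_T\ge c\Phi$.*

*Proof.* Fix an algorithm. By the chain rule, the divergence between two laws of its history is the expected sum of the divergences of the slates played. If this is at most $1/8$, Pinsker's inequality shows that the two expectations of any $M_x$ differ by at most $T/4$.

*The terms involving $n$.* Let $I$ have unit weights and $A=0$. Choose $z$ with $\mathbf E_I[M_z]\le T/n$. In $I^z$, arm $z$ is the Condorcet winner and every other gap is $a/2$. Apply Lemma 7 in one of two ways:

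- use case 1 with $a=c\sqrt{n/T}$;
- if $k\ge3$ and $\rho>0$, use case 2 with $a=\min\{\rho/8,\ c(n/T)^{1/4}\}$.

For small $c$, either choice gives $I^z\in\mathcal I_\rho$ and a total divergence of at most $1/8$. Hence $\mathbf E_{I^z}[M_z]\le3T/4$, and the regret on $I^z$ is at least $aT/8$. This proves the lower bound $c\sqrt{nT}$ and, for $k\ge3$, the lower bound $c\min\{\rho T,n^{1/4}T^{3/4}\}$.

*The remaining term.* Let $k\ge3$ and $\rho>0$. Take $I^+=I(e^{-h},a)$ and $I^-=I(e^h,-a)$ from Lemma 8(1). For $k=3$, the divergence is zero on every slate, and we set $h=\rho/2$. For $k\ge4$, we set $h=\min\{\rho/2,\ cT^{-1/6}\}$. In both cases the total divergence is at most $1/8$, so

$$\mathbf E_{I^+}[T-M_1]+\mathbf E_{I^-}[M_1]\ge3T/4 .$$

The regret on $I^+\in\mathcal I_\rho$ is $\frac a2\mathbf E_{I^+}[T-M_1]$. In $I^-$, give arm 2 an advantage $\eta>0$ over arms $3,\dots,n$. The resulting instance lies in $\mathcal I_\rho$, has Condorcet winner 2, and has $\Delta_1=a/2$. As $\eta\to0$, its expectation of $M_1$ tends to $\mathbf E_{I^-}[M_1]$. The worst-case regret is therefore at least $3aT/16\ge chT$.

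Finally, the largest of the bounds obtained is at least $c\Phi$. ∎

**Corollary 10 (No black box repairs Battling-Duel).** *For every $k\ge3$ and every dueling algorithm, Battling-Duel has worst-case regret at least $c\rho T$ on $\mathcal I_\rho$.*

*Proof.* Its slates have $j\in\{0,\lfloor k/2\rfloor,\lceil k/2\rceil,k\}$. The preceding argument applies with $h=\rho/2$ and zero divergence. ∎

We next show that tolerating uneven attention has a price inside the original model. Call an algorithm, possibly depending on $T$, *consistent on $\mathcal I_\rho$* if $\mathbf E[R_T]=o(T^\beta)$ for every $\beta>0$ on every instance of $\mathcal I_\rho$. The instance $I(1,2\Delta)$ has equal weights. It belongs to the *linear-subset choice model* of [16], with one good arm and $n-1$ identical bad arms.

**Theorem 11 (The price of robustness).** *Let $k\ge4$, $0<\rho\le1$ and $0<\Delta\le\rho/16$. On $I(1,2\Delta)$, every algorithm that is consistent on $\mathcal I_\rho$ satisfies*

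$$\liminf_{T\to\infty}\frac{\mathbf E[R_T]}{\ln T}\ \ge\ c\Big(\frac n{\Delta^3}+\frac1{\Delta^5}\Big).$$

*Proof.* Let $a=2\Delta$ and $I=I(1,a)$. Suppose $I'\in\mathcal I_\rho$ has a Condorcet winner other than arm 1. Consistency and Markov's inequality give

$$\mathbf P_I(M_1<T/2)+\mathbf P_{I'}(M_1\ge T/2)=o(T^{\beta-1})\qquad\text{for every }\beta>0.$$

By the Bretagnolle–Huber inequality, the left side is at least $\frac12\exp(-\mathrm{KL}(\mathbf P_I\|\mathbf P_{I'}))$. Hence

$$\mathrm{KL}(\mathbf P_I\|\mathbf P_{I'})\ge(1-o(1))\ln T.\tag{9}$$

First fix $z\ne1$ and take $I^z$ from Lemma 7(2). There, $z$ ties with arm 1 and beats all the others. Give $z$ an advantage $\eta>0$ over arm 1. This affects only slates containing $z$, and there are finitely many of them. For small $\eta$, the bound $Ca^4\lambda$ therefore remains valid with $C$ doubled. By (9),

$$\mathbf E_I[M_z]\ge(c-o(1))\,a^{-4}\ln T\qquad\text{for every }z\ne1 .$$

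Next take $I(v,b)$ from Lemma 8(2), and give arm 2 a small advantage over arms $3,\dots,n$. This affects only slates with $j<k$. Since $\mu_j\le2(k-j)/k$, the divergence of every slate is at most $Ca^6(k-j)/k$. By (9),

$$\mathbf E_I[T-M_1]\ge(c-o(1))\,a^{-6}\ln T .$$

On $I$ we have $R_T=\Delta\sum_{z\ne1}M_z=\Delta(T-M_1)$. Averaging the two resulting bounds proves the theorem. ∎

**Remark 3.** An algorithm that assumes equal weights achieves $O((n/\Delta)\ln T)$ on this instance [4, 16]. Battling-Anchor is consistent by Corollary 6, so Theorem 11 is tight up to $O(\ln n)$.

## 5 AN EXAMPLE

The table gives the exact probability that arm 1 wins a slate with $j$ copies of arm 1 and $k-j$ copies of arm 2, computed from (1).

| $k$ | $(w_1,w_2)$ | $Q_{12}$ | Best arm | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|---|---|
| 3 | (1, 2) | 8/13 | 1 | 4/13 | 9/13 | 1 |
| 3 | (2, 1) | 5/13 | 2 | 4/13 | 9/13 | 1 |
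| 4 | (1, 2) | 11/16 | 1 | 11/48 | 1/2 | 38/48 |
| 4 | (2, 1) | 5/16 | 2 | 10/48 | 1/2 | 37/48 |

For $k=3$, no slate distinguishes the two instances, although their best arms differ. For $k=4$, the balanced slate used by Battling-Duel is a fair coin in both. The unbalanced slates separate them by only $1/48$, whereas a duel would separate them by $3/8$.

## 6 CONCLUSION AND FUTURE WORK

The equivalence of battles and duels in [16] depends on the hidden pair being uniform. With unknown product weights of ratio at most $e^\rho\le e$ and $k\ge3$, the minimax dueling rate survives only for $\rho=O(\sqrt{n/T})$. For fixed $n$ and $\rho>0$, slates of size three force linear regret. All larger sizes have minimax regret $T^{5/6}$ up to logarithmic factors.

For $k\ge4$, we leave open the factor $\sqrt{\ln T}$ in Theorem 2 and the factor $\ln n$ between Corollary 6 and Theorem 11. Our lower bounds apply to every class of attention rules containing the one studied here. Battling-Anchor uses the product form, and it would be interesting to know which other rules permit sublinear regret.

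## APPENDIX

### A Proof of Theorem 3

We follow the usual analysis of Sparring [8, 15], with a bias term added. We use one published result [5]: for $n$ arms and rewards in $[0,1]$ chosen by an adaptive adversary, INF has expected regret at most $C\sqrt{nT}$ against each fixed arm.

Let $g(x,y)$ be the probability that the block of $x$ wins when Battling-Duel plays $(x,y)$. Put $\mu=\mu_{\lfloor k/2\rfloor}\ge1/2$. Apply (3) and (4) with $v=1$ and $b=0$, and use $p_j(1,0)=j/k$. This gives

$$g(x,y)=\tfrac12+\tfrac\mu2A_{xy}+O(\rho).$$

For $k=2$ the error term is zero.

One copy of INF chooses $x_t$ and is rewarded when its block wins. The other independently chooses $y_t$ and is rewarded otherwise. Adding their regret bounds against $x^*$ gives

$$\mathbf E\sum_{t=1}^T\big(g(x^*,y_t)-g(x_t,x^*)\big)\le C\sqrt{nT}.$$

The summand is $\mu(\Delta_{x_t}+\Delta_{y_t})+O(\rho)$. Given $(x_t,y_t)$, the expected regret of round $t$ is $(\Delta_{x_t}+\Delta_{y_t})/2$, and the theorem follows. ∎

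### B Proof of Lemma 4

Put $w=e^{s_{xy}}$, $v=e^u$, $a=A_{xy}$ and $p_j=p_j(w,a)$. Then $v,w\in[1/e,e]$ and $Z_j(w)\in[e^{-2},e^2]$. Also, $|v-w|$ is within a factor $e$ of $|d|$.

**Part 1.** This is immediate from (3), since $\nu$ is bounded.

**Part 2.** Let $K=2(p_{j_3}-p_{j_1})$. We first show that $K\ge c$. Write $\pi_{j_1}=(\alpha,\mu,\beta)$, so that $\pi_{j_3}=(\beta,\mu,\alpha)$. Since $j_1\le k/4$, we have $\alpha\le1/16$ and $\beta\ge1/2$. Direct computation gives

$$Z_{j_1}(w)Z_{j_3}(w)\,(p_{j_3}-p_{j_1})=\begin{cases}w^2(\beta^2-\alpha^2)+\mu w^3(\beta-\alpha),&a=-1,\\ w^2(\beta^2-\alpha^2)+\mu w(\beta-\alpha),&a=1.\end{cases}$$

The left side is affine in $a$, so $K\ge c$ for all $a\in[-1,1]$.

By (2), $G_{xy}(u)=K+Be^d+B'e^{-d}$ for some $B,B'$ that do not depend on $u$. Since $G_{xy}$ vanishes at $d=0$, we have $B+B'=-K$. Set $\gamma_{xy}=(B-B')/K$. Then

$$G_{xy}(u)=-K(\cosh d-1)+(B-B')\sinh d=-K\sinh d\,\big(\tanh(d/2)-\gamma_{xy}\big),$$

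which proves the inequality.

For antisymmetry, (2) gives $f_{k-j}(1-p,1/v)=-f_j(p,v)$. Since $j_3=k-j_1$, it follows that $G_{yx}(-u)=G_{xy}(u)$. Exchanging $x$ and $y$ therefore preserves $K$ and exchanges $B$ with $B'$. Hence $\gamma_{yx}=-\gamma_{xy}$.

**Part 3.** Assume $v\ne w$, and put $\theta=H_{xy}(u)/|v-w|$. Define

$$q=\nu-\frac{\langle\pi_{j_2},\nu\rangle}{Z_{j_2}(w)}\,(w^2,w,1).$$

Subtracting (3) at $j_2$ from (3) at $j$ gives $|\langle\pi_j,q\rangle|\le C\theta$ for $j\in J$.

The map $j\mapsto\langle\pi_j,q\rangle$ is a polynomial of degree at most two, and the three points of $J$ are at least $k/7$ apart. By Lagrange interpolation, it is bounded by $C\theta$ on all of $[0,k]$. Its values at $k$ and $0$ are $q_1$ and $q_3$. Its value at $j_2$ then bounds $q_2$, because $\mu_{j_2}\ge1/2$. Thus $\|q\|_\infty\le C\theta$.

The linear functional $\psi(q)=q_1-(v+w)q_2+vwq_3$ vanishes on $(w^2,w,1)$. Hence

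$$\psi(q)=\psi(\nu)=-\frac{(v-w)^2}2-\frac{(v+w)(v-1)(w-1)}k .$$

The unknown advantage $a$ has cancelled. There are two cases.

- If $(v-1)(w-1)\ge0$, then $\psi(q)\le-(v-w)^2/2$.
- Otherwise, 1 lies between $v$ and $w$. Then $v+w<4$ and $|(v-1)(w-1)|\le(v-w)^2/4$, so $\psi(q)\le-(\frac12-\frac1k)(v-w)^2$.

In both cases $(v-w)^2/4\le|\psi(q)|\le C\theta$. Therefore $H_{xy}(u)\ge c|v-w|^3\ge c|d|^3$. ∎

### C Proofs of Theorem 5 and Corollary 6

**Step 1: Accuracy.** For $j\in J$ and $|u|\le1$, the affine map $p\mapsto f_j(p,e^u)$ has bounded coefficients. Choose the constants in the test lengths large enough. By Hoeffding's inequality, each test then satisfies the corresponding statement below with conditional probability at least $1-T^{-2}$:

- Score is within $\varepsilon$ of its mean;
- $\sup_u|\hat G-G|\le c_1\delta^2/2$;
- $\sup_u|\hat H-H|\le c_1\delta^3/2$.

By Lemma 4, these statements imply accuracy, provided in the case of Score that (5) holds.

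At most $T$ tests begin before the horizon. The event that one of these statements fails therefore contributes at most 1 to the expected regret. It remains to bound the regret of the process that ignores the horizon, except in line 5, and halts just after its first inaccurate test. We set $V=\emptyset$ when it halts. In what follows, all earlier tests may thus be assumed accurate.

**Step 2: The invariant.** Condition (5) holds initially because $|s_{xy}|\le1$. In line 12, the set $E$ contains $s_{xr}$. Indeed, $s_{xr}\in D_x$, $s_{xy}\in D$, and

$$|s_{xr}-u_y-s_{xy}|=|s_{yr}-u_y|\le\delta .$$

Each estimate assigned in line 13 is therefore within $\varepsilon/4$ of $s_{xr}$. Every arm still in $U$ at the end of the phase has received such an estimate. So (5) holds in the next phase, with $\varepsilon/2$.

**Step 3: Pruning.** Prune deletes $x$ only if $A_{yx}>0$ for some $y$. Hence $x^*$ stays in $U$. When Prune returns with $V\ne\emptyset$, the score of $x^*$ is at most $4\zeta$, so

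$$\frac1{|V|}\sum_{x\in V}2\Delta_x\le5\zeta.\tag{10}$$

This holds whenever a root or an anchor is drawn, and also in line 5.

If a pass of Prune does not return, the chosen $y$ has average advantage greater than $3\zeta$ over $V$. More than a $\zeta$ fraction of $V$ then has $A_{yx}>2\zeta$, and all these arms are deleted. Since $V$ only shrinks within a phase, each phase has at most $1+\zeta^{-1}\ln n$ such passes.

**Step 4: A random anchor resolves a quarter of $V$ in expectation.** We claim that line 13 removes $x$ unless

$$\gamma_{xy}\,\gamma_{xr}>0.\tag{11}$$

Suppose that $\operatorname{diam}E>\varepsilon/4$. Then $E$ contains a point $s_{xr}+d$ with $\varepsilon/8<|d|\le2$. By the definition of $E$, the set $D$ contains a point $s_{xy}+d'$ with $|d-d'|\le2\delta$. Both $|d|$ and $|d'|$ exceed $\delta$, so (6) gives

$$|\tanh(d/2)-\gamma_{xr}|\le\delta,\qquad|\tanh(d'/2)-\gamma_{xy}|\le\delta .$$

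Hence $|\gamma_{xr}-\gamma_{xy}|\le3\delta$. On the other hand, $|\tanh(d/2)|\ge|d|/3$ for $|d|\le2$, so $|\gamma_{xr}|\ge\varepsilon/24-\delta>3\delta$. This proves (11).

We now count as in the standard construction of small dominating sets in tournaments (see [13]). Split $V$ into $V^+=\{x\in V:\gamma_{xr}>0\}$ and its complement $V^-$. For $x,y$ in the same part, antisymmetry shows that (11) cannot hold for both $(x,y)$ and $(y,x)$. It never holds for $(x,x)$. Thus (11) fails for at least

$$\frac{|V^+|^2+|V^-|^2}2\ge\frac{|V|^2}4$$

ordered pairs. A uniform anchor therefore removes at least $|V|/4$ arms in expectation.

Let $V_i$ be the set $V$ after $i$ iterations of the loop in line 8. Conditionally on the root, $\mathbf E|V_i|\le n(3/4)^i$. It follows that $\mathbf E\sum_i|V_i|\le4n$, and that the expected number of anchors is at most

$$\sum_{i\ge0}\min\{1,\ n(3/4)^i\}\le C\ln n .$$

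**Step 5: The regret of one phase.** A battle between $x$ and $y$ costs at most $\Delta_x+\Delta_y\le1$. By (10), the root and each anchor have conditional expected gap $O(\varepsilon)$. The three kinds of test contribute as follows.

- By Steps 3 and 4, Prune makes $O(\varepsilon^{-1}\ln n)$ passes in expectation. Each uses $O(n\varepsilon^{-2}\ln T)$ battles. The expected regret is $O(n\varepsilon^{-3}L)$.
- By (10), running Candidates on all of $V$ against a uniform member of $V$ costs $O(|V|\varepsilon^{-3}\ln T)$ in expectation. By Step 4, the total is $O(n\varepsilon^{-3}\ln T)$.
- Each call to Locate costs $O((\Delta_y+\Delta_r)\varepsilon^{-6}\ln T)$. The bound on the number of anchors holds for every root, so the expected total is $O(\varepsilon^{-5}L)$.

The phase therefore costs $O(W(\varepsilon))$ in expectation. Line 5 costs nothing if $|U|=1$. Otherwise, by (10) and the condition in line 4, it costs $O(\varepsilon T)=O(W(\varepsilon))$.

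**Step 6: Summing over phases.** Every phase that is reached has $\varepsilon\ge\varepsilon_T$. After line 3 we have $V=U$, and if $|U|\ge2$ then (10) forces $\Delta\le5\zeta$. Every phase that is reached thus also has $\varepsilon\ge c\Delta$. Halving $\varepsilon$ multiplies $W$ by a factor between 8 and 32, so the total is at most $C\,W(\max\{\varepsilon_T,\Delta\})$. This proves Theorem 5. ∎

**Proof of Corollary 6.** The first bound is $C\,W(\Delta)$. For the second, we show that $\mathbf E[R_T]\le C\varepsilon_TT$. This is trivial if $\varepsilon_T=1$. Otherwise, the maximality of $\varepsilon_T$ gives

$$W(\varepsilon_T)\le32\,W(2\varepsilon_T)<64\,\varepsilon_TT,$$

and Theorem 5 applies. Finally, $\varepsilon_TT\le W(\varepsilon_T)$ implies $\varepsilon_T\le(2nL/T)^{1/4}+(2L/T)^{1/6}$. ∎
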